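\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Decoy-Based Remote State Estimation with Zero Leakage and no Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports the state of a marginally stable or unstable linear Gaussian process in real-valued packets. Packets are dropped independently, receipts are not acknowledged, and an eavesdropper listens. Kennedy, Ford, Quevedo and Dressler used pre-arranged randomness to make the error diverge for three types of eavesdropper. Against the strongest type, they need an unstable process and an inferior eavesdropper channel, and they give up some legitimate performance. We remove these restrictions. Using a pre-arranged real-valued random key, we construct an encoder whose packet stream is independent of the state trajectory and has exactly the same distribution. The legitimate estimator has the error covariance of unencoded transmission. We then study how many key bits per step these two properties of the stream require. Let $h$ be the sum of the logarithms of the moduli of the unstable eigenvalues. If the legitimate error is to be bounded in probability, the infimum key rate is exactly $h$. If it is to be bounded in mean square, and the channel permits this without encoding, the infimum exceeds $h$ by at most an explicit term that depends only on the spectral radius and the reception probability. This term vanishes for marginally stable processes and for lossless channels.
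\end{abstract}

\section{INTRODUCTION}

A wireless sensor that keeps a remote estimator informed also informs anyone within range. A common design goal, called perfect secrecy, is a bounded mean square error for the legitimate estimator and a divergent one for the eavesdropper. With packet acknowledgments, state-secrecy codes reach this goal for unstable processes at no cost to the legitimate estimator \cite{codes}. Without acknowledgments, randomly withholding packets reaches it for unstable processes if the legitimate reception probability $\mu$ exceeds the interception probability $\mu_e$ \cite{tsiamis}.

Kennedy, Ford, Quevedo and Dressler \cite{kennedy} added two ingredients to the setting without acknowledgments: pre-arranged randomness, and packets that resemble the state. Their sensor transmits the state with probability $\mu_d$ and a masked innovation otherwise. Each packet has the mean and covariance of the state, although successive packets do not follow its dynamics. They analyze three types of eavesdropper, of which the strongest recognizes and discards the masked packets. Against it, their main result \cite[Thm.~V.9]{kennedy} gives perfect secrecy when $\mu_e<\mu$, the spectral radius $\rho$ of the dynamics exceeds one, and
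\begin{equation}
\frac{1-\rho^{-2}}{\mu}<\mu_d\le\frac{1-\rho^{-2}}{\mu_e}. \label{eq:window}
\end{equation}
Every unmasked packet that is intercepted reveals the state, and the masking increases the legitimate error. Secrecy against an eavesdropper that learns the scheme is left open there.

Later work treats stable processes and an eavesdropper that mistakes noise packets for the state \cite{crimson}, or preserves the legitimate performance by applying an ideal cipher to selected components \cite{hu}. The other result closest to ours is the mirroring scheme of Agarwal et al.\ \cite{agarwal}. For a zero-mean Gaussian process it transmits either the trajectory or its negative, according to one key bit. This preserves the distribution of the stream and maximizes the eavesdropper's mean square error. However, the eavesdropper learns the trajectory up to one sign, and a single disclosed state removes that doubt. Such fragility of error-based criteria is discussed in \cite{schieler}.

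We therefore ask for a stream that is independent of the state, as in Shannon's one-time pad \cite{shannon}, and that has exactly the distribution of the state process, as in perfect steganography \cite{cachin}. Exact embeddings are known for Markov covers received without loss \cite{ryabko} and for memoryless covers under attack \cite{wang}. Pseudorandom codes tolerate errors under computational assumptions \cite{christ}. The difficulty here is that the distribution of a packet depends on the preceding packet, which the receiver may have lost. Moreover, the redundancy that protects against losses must itself be invisible.

Our tools have clear precedents. The first encoder combines a one-time pad with the randomly scaled dither of layered quantization \cite{wilson,hegazy}. The second uses fixed-rate descriptions as in the data-rate theorem \cite{nair}, and linear tree codes \cite{schulman,sukhavasi} of the kind needed for anytime reliability \cite{sahai}. It also uses the known ability of an unstable system to carry a message \cite{elia}. The quantity
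\begin{equation}
h=\sum_{i}\log_2\max\{1,|\lambda_i(A)|\}, \label{eq:h}
\end{equation}
where $A$ is the system matrix, is the key rate that \cite{shannon} and \cite{nair} together suggest for a lossless link with no disguise. The new point is that exact disguise over a lossy link without acknowledgments need add little or nothing to it.

\emph{Summary of contributions:} We call a scheme a \emph{decoy scheme} if its packet stream is independent of the state trajectory and has the same distribution. In the model of \cite{kennedy}, with a truly random key, we prove the following.
\begin{enumerate}
\item A decoy scheme with a real-valued key attains the smallest legitimate error covariance of any encoder. It gives perfect secrecy against every eavesdropper that lacks the key, for all $\mu_e\le1$ and $\rho\ge1$, under the necessary condition $(1-\mu)\rho^2<1$. This answers the open problem of \cite{kennedy}.
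\item For every $\mu>0$, the infimum key rate of decoy schemes whose legitimate error is bounded in probability is $h$. By contrast, a stream of mutually independent packets with no leakage needs at least $h/\mu$.
\item If $(1-\mu)\rho^2<1$, the infimum for bounded mean square error lies between $h$ and $h+\Gamma$, where $\Gamma$ depends only on $\rho$ and $\mu$. We have $\Gamma=0$ if $\rho=1$ or $\mu=1$. Otherwise we do not determine the exact value.
\item If $(1-\mu)\rho^2<1$ and $\mu_e\ge\mu$, the mean square infimum becomes exactly $h$ when independence is relaxed to an arbitrarily small leakage about the current state.
\end{enumerate}

Section~\ref{sec:problem} sets out the model, and Section~\ref{sec:encoding} the requirements and the first encoder. Sections~\ref{sec:legit} and~\ref{sec:eve} treat the two receivers. Section~\ref{sec:key} concerns finite keys, Section~\ref{sec:app} a microgrid, and Section~\ref{sec:conc} what remains open. Proofs are collected in the Appendix.

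\section{REMOTE STATE ESTIMATION WITH AN EAVESDROPPER}
\label{sec:problem}

\subsection{System Dynamics}
The state $x_k\in\mathbb R^n$ obeys
\begin{equation}
x_{k+1}=Ax_k+w_k, \label{eq:dyn}
\end{equation}
where $x_0\sim\mathcal N(0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,Q)$ are mutually independent. As in \cite{kennedy}, $\Sigma_0\succ0$, $Q\succ0$, and $\rho=\rho(A)\ge1$. We write $x$ for the whole trajectory and $\Sigma_k=E[x_kx_k^\T]$. Logarithms are to base two.

\subsection{Channel Model}
At time $k$ the sensor sends $z_k\in\mathbb R^n$, and $z$ denotes the whole stream. The legitimate estimator receives $z_k$ if $\gamma_k=1$, and the eavesdropper receives it if $\gamma_k^e=1$. Each indicator sequence is i.i.d., with $\PP(\gamma_k=1)=\mu\in(0,1]$ and $\PP(\gamma^e_k=1)=\mu_e\in[0,1]$.

The sensor and the legitimate estimator pre-arrange a random key $K=(K_0,K_1,\dots)$. The packet $z_k$ is a function of $x_0,\dots,x_k$, of $K$, and of the sensor's private randomness. The state, the key, the private randomness and the channel outcomes are mutually independent. In particular there are no acknowledgments. The model and the scheme are public, and the eavesdropper has unlimited computing power.

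If $K_k$ takes values in a set $\mathcal K_k$, the \emph{key rate} is
\[
R=\limsup_{k\to\infty}\frac1k\sum_{t=0}^k\log|\mathcal K_t|.
\]

\subsection{Minimum Mean Square Error Estimation}
The two receivers hold
\[
\mathcal I_k=(\gamma_t,\gamma_tz_t,K_t)_{t\le k},\qquad
\mathcal I_k^e=(\gamma^e_t,\gamma^e_tz_t)_{t\le k}.
\]
Their error covariances are $P_{k|k}=\operatorname{Cov}(x_k|\mathcal I_k)$ and $P^e_{k|k}=\operatorname{Cov}(x_k|\mathcal I^e_k)$. These are the true conditional covariances, so a lower bound on $P^e_{k|k}$ applies to every estimator that the eavesdropper might use.

\section{DECOY BASED ENCODING}
\label{sec:encoding}

\subsection{State Secrecy}
\begin{definition}[Reliability]
A scheme is \emph{mean square reliable} if $\sup_k\tr E[P_{k|k}]<\infty$. It is \emph{reliable in probability} if there are estimates $\hat x_k$, computed from $\mathcal I_k$, with $\sup_k\PP(\|x_k-\hat x_k\|>r)\to0$ as $r\to\infty$.
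\end{definition}

\begin{definition}[Perfect Secrecy \cite{tsiamis,kennedy}]
A scheme achieves \emph{perfect secrecy} if it is mean square reliable and $\tr E[P^e_{k|k}]\to\infty$.
\end{definition}

\begin{definition}[Decoy Scheme]
A scheme has \emph{zero leakage} if $z$ is independent of $x$. It is \emph{disguised} if $z$ has the same distribution as $x$. A \emph{decoy scheme} has both properties.
\end{definition}

No test on the packets alone can distinguish a disguised scheme from unencoded transmission. Under zero leakage, the packets are useless even to an eavesdropper that has obtained part of the trajectory by other means.

\subsection{Encoding Mechanism}
Let $K_k=(u_k,\Xi_k)$, with all components independent of each other and across time. The vector $u_k$ is uniform on $[0,1)^n$. The matrix $\Xi_k$ is diagonal, and each diagonal entry is distributed as twice the length of a standard Gaussian vector in $\mathbb R^3$. Put $G_0=\Sigma_0^{1/2}\Xi_0$ and $G_k=Q^{1/2}\Xi_k$ for $k\ge1$.

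Let $\Phi$ be the standard normal distribution function, and let $\langle\cdot\rangle$ denote reduction modulo one into $[-\frac12,\frac12)$. Both act coordinatewise. Starting from $z_{-1}=0$, the sensor transmits
\begin{equation}
z_k=Az_{k-1}+G_k\big\langle \Phi(x_k)+u_k-G_k^{-1}Az_{k-1}\big\rangle. \label{eq:enc}
\end{equation}
The two occurrences of $z_{k-1}$ cancel in $G_k^{-1}z_k$ modulo one. Hence
\begin{equation}
x_k=\Phi^{-1}\big((G_k^{-1}z_k-u_k)\bmod 1\big), \label{eq:dec}
\end{equation}
and a packet can be decoded whatever happened to its predecessors.

\section{STATE ESTIMATION PERFORMANCE}
\label{sec:legit}

Unencoded transmission gives the covariance $\Pi_0=(1-\gamma_0)\Sigma_0$,
\begin{equation}
\Pi_k=(1-\gamma_k)(A\Pi_{k-1}A^\T+Q). \label{eq:Pi}
\end{equation}

\begin{theorem}\label{thm:legit}
Every scheme satisfies $P_{k|k}\succeq\Pi_k$ almost surely, and the encoder \eqref{eq:enc} satisfies $P_{k|k}=\Pi_k$. Thus a mean square reliable scheme exists if and only if
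\begin{equation}
(1-\mu)\rho^2<1. \label{eq:stab}
\end{equation}
In that case \eqref{eq:enc} gives $E[P_{k|k}]\to(1-\mu)S^\star$, where $S^\star=(1-\mu)AS^\star A^\T+Q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:legit}.
\end{proof}

The corresponding limit in \cite[Thm.~IV.3]{kennedy} is $(1-\mu)S$ with $S=(1-\mu\mu_d)ASA^\T+Q$. Our limit is its value at $\mu_d=1$, where that scheme offers no secrecy.

\section{EAVESDROPPER ESTIMATION PERFORMANCE}
\label{sec:eve}

\begin{theorem}\label{thm:eve}
The encoder \eqref{eq:enc} is a decoy scheme.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:eve}.
\end{proof}

\begin{corollary}\label{cor:perfect}
For every $\mu_e\in[0,1]$, every scheme with zero leakage has $P^e_{k|k}=\Sigma_k$ almost surely. Perfect secrecy is achievable if and only if \eqref{eq:stab} holds, and it is then achieved by \eqref{eq:enc}.
\end{corollary}
\begin{proof}
Under zero leakage $\mathcal I_k^e$ is independent of $x_k$. Also $\tr\Sigma_k\ge\lambda_{\min}(Q)\sum_{i<k}\rho^{2i}\to\infty$. Now apply Theorems~\ref{thm:legit} and~\ref{thm:eve}.
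\end{proof}

The window \eqref{eq:window} and the conditions $\mu_e<\mu$ and $\rho>1$ have disappeared. Both receivers are at their extremes at every time: one does as well as any encoder allows, and the other does no better than with no packets.

\section{KEY DESIGN FOR SECRECY}
\label{sec:key}

Like the masking noise in \cite{kennedy}, the key in \eqref{eq:enc} is real-valued. This is unavoidable if $P_{k|k}=\Pi_k$ is to hold with zero leakage. With finite sets $\mathcal K_t$, exact recovery would confine $x_k$ to finitely many values given the packets and channel outcomes, whereas $x_k$ is independent of these and has a density. We now ask only for reliability, and minimize the key rate.

\subsection{Necessary Key Rate}
\begin{theorem}\label{thm:lower}
Consider any scheme that is reliable in probability and has key rate $R$.
\begin{enumerate}
\item[(i)] If $\mu_e\ge\mu$, then $\liminf_k \frac1k I(x_k;\mathcal I_k^e)\ge h-R$.
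\item[(ii)] If the scheme has zero leakage, then $R\ge h$.
\item[(iii)] If it has zero leakage and its packets are mutually independent, then $R\ge h/\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A finite pseudo-random seed has $R=0$. By (i), it leaks at least $h$ bits per step to an eavesdropper with $\mu_e\ge\mu$ and unlimited computing power. By (iii), packets that look like white noise must pay in key for the dropouts. The next result shows that packets that look like the plant can avoid this payment.

\subsection{Achievable Key Rate}
Under \eqref{eq:stab}, define
\[
\theta=\frac{2\log\rho}{\log\frac1{1-\mu}}\in[0,1),\qquad
B_\theta=\Big\lfloor\frac1{1-\theta}\Big\rfloor+1,
\]
with $\theta=0$ if $\mu=1$, and let
\[
\Gamma=\theta\,\frac{B_\theta}{B_\theta-1}\log B_\theta .
\]
If $(1-\mu)\rho^4<1$, then $\Gamma=2\theta$, which is less than one bit.

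\begin{theorem}\label{thm:rate}
Let $R_{\rm p}$ and $R_{\rm ms}$ be the infima of the key rates of decoy schemes that are reliable in probability and in mean square, respectively.
\begin{enumerate}
\item[(i)] For every $\mu\in(0,1]$, $R_{\rm p}=h$.
\item[(ii)] Under \eqref{eq:stab}, $h\le R_{\rm ms}\le h+\Gamma$. In particular, $R_{\rm ms}=h$ if $\rho=1$ or $\mu=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:desc}--\ref{app:rate}.
\end{proof}

The construction uses the instability of the decoy as an erasure code. One sample of an unstable trajectory determines all its earlier unstable components approximately, because the backward dynamics contract. The sensor writes nearly $h$ encrypted bits per step into the integer parts of these components, where every later packet preserves them. The few remaining bits, with short corrections that make the backward recursion exact, travel in fractional digits under a low-rate tree code. Only this second stream needs added redundancy, so $\Gamma$ does not grow with the dimension. For $A=\lambda I_n$ with $\lambda>1$, $\mu<1$ and \eqref{eq:stab}, we have $h+\Gamma<h/\mu$ for all large $n$.

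\begin{remark}
The schemes of Theorem~\ref{thm:rate} use independent uniform key symbols. Their decoders read each packet only to a precision that is fixed in time, unlike \eqref{eq:dec}. However, the tree code is not explicit, and the frame length and error bound can be very large.
\end{remark}

The term $\Gamma$ disappears if a small leakage is tolerated.

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:stab}. For every $\epsilon>0$ and $R>h$, there is a disguised scheme of key rate at most $R$ that, for all $\mu_e$, achieves perfect secrecy and satisfies $I(x_k;\mathcal I_k^e)\le\epsilon$ for all $k$. If $\mu_e\ge\mu$, no mean square reliable scheme of key rate below $h$ keeps $I(x_k;\mathcal I_k^e)$ bounded.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

The bound $\epsilon$ concerns the current state. Leakage about the entire past trajectory may accumulate in this scheme.

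\subsection{Numerical Illustration}
Take the example of \cite{kennedy},
\[
A=\begin{bmatrix}1&0.3\\0.5&1.001\end{bmatrix},\quad Q=10^{-3}I_2,\quad\mu=0.9 .
\]
For $\mu_e=0.85$, the best choice in \eqref{eq:window} gives a limiting legitimate mean square error of about $2.07\times10^{-3}$. For $\mu_e\ge0.9$ the window is empty. The encoder \eqref{eq:enc} gives about $2.28\times10^{-4}$, with zero leakage for every $\mu_e$. Here $h\approx0.473$ and $\theta\approx0.285$, so $0.47<R_{\rm ms}<1.05$ bits per packet.

\section{APPLICATION TO POWER SYSTEMS}
\label{sec:app}

The microgrid storage model in \cite{kennedy} has the form \eqref{eq:dyn} with $A=I_2$ and $\mu=\mu_e=0.6$. The strongest eavesdropper considered there keeps a bounded error for every $\mu_d>0$. Under \eqref{eq:enc}, the legitimate covariance converges in expectation to $\frac23Q$, while the eavesdropper's covariance is $\Sigma_0+kQ$. Moreover $h=\Gamma=0$. By Theorem~\ref{thm:rate}, any positive key rate supports zero leakage, exact disguise and a bounded legitimate mean square error in this model.

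\section{CONCLUSIONS}
\label{sec:conc}

With a pre-arranged real-valued random key, the absence of acknowledgments forces no trade-off between secrecy, disguise and estimation performance. With a finite key rate, the threshold for a decoy scheme that is reliable in probability is $h$. For mean square reliability we have located the threshold in $[h,h+\Gamma]$. Its exact value for an unstable process over a lossy channel remains open.

\appendices

\section{Legitimate Estimator Covariance}
\label{app:legit}

\begin{proof}[Proof of Theorem~\ref{thm:legit}]
Condition on the channel outcomes. If no packet has arrived by time $k$, then $P_{k|k}=\Sigma_k=\Pi_k$. Otherwise let $t\le k$ be the last reception time. The noises $w_t,\dots,w_{k-1}$ are independent of $(x_t,\mathcal I_k)$, so
\[
P_{k|k}=A^{k-t}\operatorname{Cov}(x_t|\mathcal I_k)(A^{k-t})^\T+\Pi_k .
\]
The first term is positive semidefinite, and it vanishes for \eqref{eq:enc} by \eqref{eq:dec}. From \eqref{eq:Pi},
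\[
E[\Pi_k]=(1-\mu)^{k+1}A^k\Sigma_0(A^k)^\T+\sum_{i<k}(1-\mu)^{i+1}A^iQ(A^i)^\T .
\]
This converges to $(1-\mu)S^\star$ under \eqref{eq:stab}. Otherwise it is unbounded, since $\tr A^iQ(A^i)^\T\ge\lambda_{\min}(Q)\rho^{2i}$.
\end{proof}

\section{Distribution of the Packets}
\label{app:eve}

\begin{proof}[Proof of Theorem~\ref{thm:eve}]
Condition on the whole trajectory $x$, on $K_0,\dots,K_{k-1}$ and on $\Xi_k$. This fixes everything inside the bracket in \eqref{eq:enc} except $u_k$. The value $V_k$ of the bracket is therefore conditionally uniform on $[-\frac12,\frac12)^n$.

One coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. So each coordinate of $\Xi_kV_k$ has the law of one coordinate of a standard Gaussian vector in $\mathbb R^3$. Thus $\Xi_kV_k\sim\mathcal N(0,I_n)$, independently of $(x,z_0,\dots,z_{k-1})$. Given $x$, the stream $z$ is therefore a solution of \eqref{eq:dyn} with the prescribed initial and noise laws. This conditional law does not depend on $x$.
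\end{proof}

\section{Key Rate Lower Bounds}
\label{app:lower}

Applying one invertible matrix to both $x_k$ and $z_k$ affects none of our definitions. From now on, $A=\operatorname{diag}(A_u,A_s)$ is in real Jordan form, where $A_u$ has size $n_u$ and contains the eigenvalues of modulus greater than one. A superscript $u$ selects the first $n_u$ coordinates. If $n_u=0$, objects attached to them are empty. Let $\Lambda_i$ be the larger of $1$ and the eigenvalue modulus for coordinate $i$, so that $h=\sum_i\log\Lambda_i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $R<\infty$. We first show that
\begin{equation}
\liminf_k \tfrac1k I(x_k;\mathcal I_k)\ge h. \label{eq:fano}
\end{equation}
This is trivial if $h=0$. Otherwise fix $\epsilon\in(0,1)$ and $r$ such that the event $\|x_k-\hat x_k\|\le r$ has probability at least $1-\epsilon$ for all $k$. The covariance of $x_k^u$ dominates that of $A_u^kx_0^u$, so its density is at most a constant times $2^{-hk}$. Under the product of the laws of $x_k$ and $\mathcal I_k$, the same event thus has probability at most $2^{-hk+c}$, with $c$ independent of $k$. Data processing gives $I(x_k;\mathcal I_k)\ge(1-\epsilon)(hk-c)-1$ for large $k$, which proves \eqref{eq:fano}.

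Put $Y_k=(\gamma_t,\gamma_tz_t)_{t\le k}$ and $r_k=\sum_{t\le k}\log|\mathcal K_t|$. Then
\[
I(x_k;\mathcal I_k)\le I(x_k;Y_k)+r_k .
\]
Zero leakage makes the first term vanish, which gives (ii). If $\mu_e\ge\mu$, the eavesdropper can keep each intercepted packet with probability $\mu/\mu_e$. The result has the same joint law with $x_k$ as $Y_k$ has. Hence $I(x_k;Y_k)\le I(x_k;\mathcal I_k^e)$, which gives (i).

For (iii), we use the standard chain-rule argument for independent variables. Let $V=(x_k,K_0,\dots,K_k)$. For a fixed set $S\subseteq\{0,\dots,k\}$,
\begin{align*}
I(V;(z_t)_{t\in S})&\le\sum_{t\in S}I(V,z_0,\dots,z_{t-1};z_t)\\
&=\sum_{t\in S}I(V;z_t|z_0,\dots,z_{t-1}).
\end{align*}
Average over the set of received packets. Since $x_k$ is independent of the key and of $z$,
\[
I(x_k;\mathcal I_k)\le I(V;Y_k)\le\mu I(V;z_0,\dots,z_k)\le\mu r_k .
\]
Together with \eqref{eq:fano}, this proves (iii).
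\end{proof}

\section{A Fixed-Rate Description of the State}
\label{app:desc}

Below, $N\ge2$ is a frame length. The letter $C$ denotes constants, not necessarily equal, that do not depend on $N$ or on time. For each $\bar\rho>\rho$ we have
\begin{equation}
\|A^r\|+\|x_r\|_{L^4}+\|x_{t+r}-A^rx_t\|_{L^4}\le C\bar\rho^{\,r}. \label{eq:growth}
\end{equation}
We fix a prefix-free binary code for the integers that spends at most $C\log(2+|i|)$ bits on $i$.

A \emph{buffer of speed $\ell$} works in rounds $j=0,1,\dots$. In round $j$ it accepts a prefix-free string of length $L_j$ and then emits its $\ell$ oldest bits, padding with zeros if it runs empty. Let $W_j$ be the number of strings not completely emitted after round $j$, with $W_{-1}=0$. The outputs through round $j$ determine $W_j$ and strings $0,\dots,j-W_j$. Indeed, a reader who parses round by round knows when the newest string has ended, and so recognizes the padding.

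\begin{lemma}\label{lem:buffer}
Suppose that, for some $\tau>0$ and $\sigma\le\frac12$, we have $E[2^{\tau(L_j-\ell)}|L_0,\dots,L_{j-1}]\le\sigma$ for all $j$. Then $\PP(W_j\ge d)\le2\sigma^d$ for all $j,d\ge0$.
\end{lemma}
\begin{proof}
Let $W_j\ge d\ge1$, and let $j-r$ be the last round after which the buffer was empty, possibly $-1$. Then $r\ge d$ and $L_{j-r+1}+\dots+L_j>r\ell$. For fixed $r$, this has probability at most $\sigma^r$ by Markov's inequality. Sum over $r\ge d$.
\end{proof}

The next lemma is a form of the data-rate theorem \cite{nair}. We prove the version that we need.

\begin{lemma}\label{lem:desc}
Fix $\delta>0$. For all large $N$ there are strings $s_j$ of $\lfloor(h+\delta)N\rfloor$ bits, computed from $x_0,\dots,x_{jN}$, and estimates $\check x_j$, computed from $s_0,\dots,s_j$, such that $\sup_jE\|x_{jN}-\check x_j\|^2<\infty$.
\end{lemma}
\begin{proof}
Let $q_j=\lfloor x_{jN}\rfloor$ coordinatewise, $q_{-1}=0$, and $e_j=q_j-\lfloor A^Nq_{j-1}\rfloor$. For $t\le N$, row $i$ of $A^t$ has norm at most $CN^n\Lambda_i^N$. Hence $|e_{j,i}|\le CN^n\Lambda_i^N\omega_j$, where $\omega_0=1+\|x_0\|$ and $\omega_j=1+\sum_{(j-1)N\le t<jN}\|w_t\|$ for $j\ge1$.

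Divide $e_{j,i}$ by $2^{\lceil N\log\Lambda_i\rceil}$. Write the remainder in fixed length and the quotient in the integer code. This describes $e_j$ in $L_j\le hN+C\log(N\omega_j)$ bits. Let $s_j$ be the output of a buffer of speed $\ell=\lfloor(h+\delta)N\rfloor$ fed with these descriptions.

The variable $\omega_j$ is independent of the earlier lengths, and each of its moments is polynomial in $N$. For fixed $\tau$, the expectation in Lemma~\ref{lem:buffer} is therefore at most $2^{-\tau\delta N}$ times a polynomial in $N$. Choosing $\tau\delta>4\log(2\rho)$, we may take $\sigma=(2\rho)^{-4N}$ for large $N$.

Set $\check x_j=A^{NW_j}q_{j-W_j}$. By \eqref{eq:growth} with $\bar\rho=3\rho/2$ and the Cauchy--Schwarz inequality,
\[
E\|x_{jN}-\check x_j\|^2\le C\sum_{d\ge0}(3\rho/2)^{2Nd}(2\rho)^{-2Nd}<\infty.\qedhere
\]
\end{proof}

\section{Embedding Symbols in One Frame}
\label{app:frame}

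For large $N$, define $M_i=\lfloor\Lambda_i^N/N^{n+1}\rfloor\ge1$ for $i\le n_u$. Let $M=\operatorname{diag}(M_i)$ and $\mathcal M=\prod_i\mathbb Z_{M_i}$. Then
\begin{equation}
hN-C\log N\le\log|\mathcal M|\le hN. \label{eq:M}
\end{equation}
For $\zeta\in\mathbb R^n$, let $v(\zeta)=\lfloor\zeta^u\rfloor$, and let $\bar v(\zeta)\in\mathcal M$ be its coordinatewise residue. Put $\eta=2^{-N^2}$. The symbol $\bot$ stands for an erasure.

\begin{lemma}\label{lem:frame}
Fix an integer $B\ge2$. For all large $N$ and every $J\subseteq\{1,\dots,N\}$, there is a function $f:\mathbb R^n\to\mathbb Z_B\cup\{\bot\}$ such that
\begin{equation}
\PP(f(a+w_0)=\bot)\le\eta\quad\text{for all }a\in\mathbb R^n. \label{eq:selferase}
\end{equation}
Moreover, for each $\zeta_0\in\mathbb R^n$ there is a joint law of $(\zeta_1,\dots,\zeta_N,b,c)$, measurable in $\zeta_0$, under which
\begin{enumerate}
\item[(a)] the increments $\zeta_t-A\zeta_{t-1}$ are i.i.d.\ $\mathcal N(0,Q)$;
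\item[(b)] $(b,c)$ is uniform on $\mathbb Z_B^J\times\mathcal M$;
\item[(c)] $f(\zeta_t)\in\{b_t,\bot\}$ for all $t\in J$, almost surely;
\item[(d)] $\PP(c\ne\bar v(\zeta_N))\le C2^{-N^2/C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate the $\zeta_t$ according to (a). We construct $f$, then $b$, then $c$.

Let $1/\Delta$ be a positive integer. Replace a nondegenerate Gaussian density by its average over each cube of the grid of side $\Delta$. By continuity of translations in $L^1$, the total variation change tends to zero with $\Delta$, uniformly in the mean. Choose $\Delta$ so that the change is at most $\eta/(2B)$ for $a+w_0$ and for $(\zeta_1,\dots,\zeta_N)$, whatever $a$ and $\zeta_0$ are.

Write $\{\cdot\}$ for the fractional part and $\zeta^{(1)}$ for the first coordinate. Let $g(\zeta)=\lfloor B\{\zeta^{(1)}/\Delta\}\rfloor$. Set $f(\zeta)=\bot$ if $\{B\zeta^{(1)}/\Delta\}<\eta/2$, and $f(\zeta)=g(\zeta)$ otherwise. Under the averaged law of $a+w_0$, each $i\in\mathbb Z_B$ has probability $(1-\eta/2)/B$ and $\bot$ has probability $\eta/2$. Under the true law, therefore, \eqref{eq:selferase} holds and each $i$ has probability at most $1/B$.

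For $t\in J$, let $\pi_i=\PP(f(\zeta_t)=i\,|\,\zeta_{t-1})$, including $i=\bot$. If $f(\zeta_t)\ne\bot$, put $b_t=f(\zeta_t)$. Otherwise use fresh randomness to put $b_t=i$ with probability $(1/B-\pi_i)/\pi_\bot$. These numbers are nonnegative and sum to one. Then $b_t$ is uniform given all earlier variables. So $b$ is uniform, (c) holds, and $b$ differs from $(g(\zeta_t))_{t\in J}$ with probability at most $N\eta$.

Next we show that $\bar v(\zeta_N)$ is nearly uniform. Let $\Lambda=\operatorname{diag}(\Lambda_i)_{i\le n_u}$. This matrix is scalar on each Jordan block, so $\|A_u^{-N}\Lambda^N\|\le CN^n$ and $\|A_u^{1-N}M\|\le C/N$. The contribution of the first increment alone then shows that
\[
\operatorname{Cov}(M^{-1}\zeta_N^u)\succeq (N^2/C)I.
\]
The density of $M^{-1}\zeta_N^u$ modulo one has Fourier coefficients of modulus at most $\exp(-N^2\|m\|^2/C)$, $m\in\mathbb Z^{n_u}$. It is thus uniformly within $C2^{-N^2/C}$ of one. It follows that $\bar v(\zeta_N)$ is within $C2^{-N^2/C}$ of uniform in total variation.

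Under the averaged law of the frame, $(g(\zeta_t))_{t\in J}$ is uniform and independent of the grid cube. That cube determines $\bar v(\zeta_N)$, and averaging does not change its law. Consequently, under the true law, $(b,\bar v(\zeta_N))$ is within $(N+1)\eta+C2^{-N^2/C}$ of uniform.

Finally, given $b$, maximally couple $\bar v(\zeta_N)$ with a uniform $c\in\mathcal M$. This gives (b). Since $b$ is uniform, $\PP(c\ne\bar v(\zeta_N))$ equals the total variation distance just bounded, which gives (d). All the probabilities used are measurable functions of $\zeta_0$.
\end{proof}

\section{The Finite-Key Decoy Scheme}
\label{app:rate}

\begin{proposition}\label{prop:scheme}
Let $B\ge2$ be an integer, and let $0<\phi\le1$ and $\beta>1$ satisfy
\begin{equation}
\beta^2(1-\mu)^{\phi(1-1/B)}<1. \label{eq:beta}
\end{equation}
For all large $N$ there are a decoy scheme of key rate at most $h+(\phi+1/N)\log B$, legitimate estimates $\hat x_k$, and random integers $T_k\ge0$ such that
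\begin{align}
\PP(T_k=d)&\le2(d+1)^2\beta^{-2Nd}, \label{eq:tail}\\
E[\|x_k-\hat x_k\|^2\,|\,T_k=d]&\le C'\bar\rho^{\,2Nd}. \label{eq:cond}
\end{align}
Here $\bar\rho>\rho$ is arbitrary, and $C'$ does not depend on $k$ or $d$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} By \eqref{eq:beta}, we can choose $\psi>0$ with $\xi:=\phi(1-1/B)-\psi>0$, together with $\beta_1>\beta$ and $\delta>0$, so that
\[
9^\delta\beta_1^2(1-\mu)^\psi<1,\qquad 9^\delta<\exp(\xi^2).
\]
Define $\kappa\in(0,1)$ by $\beta_1^{1-\kappa}=\beta$. Put $\ell=\lfloor2\delta N\rfloor$, $J=\{1,\dots,\lceil\phi N\rceil\}$ and $p=1-\mu+\eta$. For large $N$ we have $p\le1$ and
\begin{equation}
3^\ell p^{\psi N}\le\beta_1^{-2N}. \label{eq:param}
\end{equation}

\emph{Step 2: a tree code.} Call $(e_0,\dots,e_{d-1})$ a \emph{difference of depth $d$} if each $e_i\in\{0,\pm1\}^\ell$ and $e_0\ne0$. Given matrices $H_0,H_1,\dots\in\mathbb Z_B^{|J|\times\ell}$, its \emph{image} consists of the vectors $\sum_{i\le r}H_{r-i}e_i$ for $0\le r<d$. We claim that the matrices can be chosen so that, for all $d$, every such image has at least $\psi Nd$ nonzero entries.

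Draw the matrices independently and uniformly. Since $e_0$ has an entry $\pm1$, the vector $H_re_0$ is uniform and independent of $H_0,\dots,H_{r-1}$. The $|J|d$ entries of the image are thus i.i.d.\ uniform. By Hoeffding's inequality, fewer than $\psi Nd$ are nonzero with probability at most $\exp(-2\xi^2Nd)$. For large $N$,
\[
\sum_{d\ge1}3^{\ell d}\exp(-2\xi^2Nd)\le\sum_{d\ge1}\exp(-\xi^2Nd)<1.
\]
The claim follows. We fix such matrices and make them public.

\emph{Step 3: the encoder.} Frame $j\ge0$ consists of the times $jN+1,\dots,(j+1)N$. The times $jN+t$ with $t\in J$ are \emph{marked}. The sensor draws $z_0\sim\mathcal N(0,\Sigma_0)$ privately and sets $y_{-1}=0\in\mathbb Z_B^J$.

Take $s_j$ from Lemma~\ref{lem:desc}. Map its first $\lfloor\log|\mathcal M|\rfloor$ bits injectively to $s_j'\in\mathcal M$. By \eqref{eq:M}, the remainder $s_j''$ has a fixed length of at most $\delta N+C\log N$ bits.

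The keys $K_{jN}=(K_j',K_j'')$ are independent and uniform on $\mathbb Z_B^J\times\mathcal M$, and the other keys are constant. This gives the stated key rate. At time $jN$ the sensor forms
\[
b_j=y_{j-1}+K_j',\qquad c_j=s_j'+K_j''.
\]
It draws the packets of frame $j$ from the law in Lemma~\ref{lem:frame}, with $\zeta_0=z_{jN}$, conditioned on $(b,c)=(b_j,c_j)$. It then computes
\[
D_j=\Big\lceil\max_{1\le t\le N}\|A_u^{-t}v(z_{jN+t})-v(z_{jN})\|_\infty\Big\rceil
\]
and forms a prefix-free \emph{record} $j$ with four fields:
\begin{itemize}
\item the string $s_j''$;
\item a bit that indicates whether the discrepancy $c_j-\bar v(z_{(j+1)N})$ is nonzero, followed by its value if so;
\item the integer $D_j$;
\item the coordinates of $v(z_{jN})$ modulo $2D_j+1$.
\end{itemize}
The record enters a buffer of speed $\ell$, which emits $a_j\in\{0,1\}^\ell$. The sensor sets $y_j=\sum_{i\le j}H_{j-i}a_i$, to be carried by frame $j+1$.

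\emph{Step 4: secrecy and disguise.} Let $\mathcal F_j$ be generated by the whole trajectory $x$, by $z_0,\dots,z_{jN}$, and by the keys of frames before $j$. Both $y_{j-1}$ and $s_j'$ are $\mathcal F_j$-measurable, so $(b_j,c_j)$ is uniform given $\mathcal F_j$. By Lemma~\ref{lem:frame}(b), frame $j$ together with $(b_j,c_j)$ has, given $\mathcal F_j$, exactly the joint law of that lemma with $\zeta_0=z_{jN}$. This law depends on $z_{jN}$ alone. By induction, $(z,(b_j,c_j)_{j\ge0})$ is independent of $x$. By (a), $z$ has the law of $x$. The scheme is therefore a decoy scheme.

\emph{Step 5: the backlog.} Let $\tilde\omega_j=1+\sum_t\|z_t-Az_{t-1}\|$, summed over frame $j$. The powers $A_u^{-t}$ are bounded, so $D_j\le C\tilde\omega_j$. The length of record $j$ therefore satisfies
\[
L_j\le\delta N+C\log(N\tilde\omega_j)+(hN+1)\mathbf 1\{c_j\ne\bar v(z_{(j+1)N})\}.
\]
Fix $\tau$ with $\tau\delta>(2/\kappa)\log\beta$. By Step 4, Lemma~\ref{lem:frame}(d) and the Cauchy--Schwarz inequality, $E[2^{\tau(L_j-\ell)}|\mathcal F_j]$ is at most a polynomial in $N$ times
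\[
2^{-\tau\delta N}\big(1+C2^{2\tau(hN+1)-N^2/C}\big)^{1/2}.
\]
For large $N$, the resulting bound is below $\sigma=\beta^{-2N/\kappa}\le\frac12$. By Lemma~\ref{lem:buffer}, the backlog of the record buffer satisfies
\begin{equation}
\PP(W_j\ge d)\le2\beta^{-2Nd/\kappa}. \label{eq:backlog}
\end{equation}

\emph{Step 6: the decoder.} For $k<2N$, put $\hat x_k=0$ and $T_k=0$. Otherwise let $j=\lfloor k/N\rfloor-2$. The completed frames carry $y_0,\dots,y_j$. Call time $t$ \emph{lost} if $\gamma_t=0$ or $f(z_t)=\bot$. By Lemma~\ref{lem:frame}(c) and the key, each marked time that is not lost reveals the corresponding entry of $y$ without error.

Let $U_1$ be the largest $d\le j+1$ for which some difference of depth $d$ has an image that, placed in frames $j-d+2,\dots,j+1$, is nonzero only at lost times. Put $U_1=0$ if there is no such $d$. Two input sequences that agree with all revealed entries cannot first differ before index $j-U_1+1$. So the decoder knows $a_0,\dots,a_{j-U_1}$. With $U_2=W_{j-U_1}$, it knows records $0,\dots,j-U_1-U_2$.

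Starting at frame $j-U_1-U_2$ and moving backward no further than frame $0$, let $U_3$ count the consecutive frames in which no packet arrived. Set
\[
T_k=U_1+U_2+U_3,\qquad i=j-T_k\ge-1 .
\]
If $i\le0$, put $\hat x_k=0$. If $i\ge1$, some packet $z_{iN+t}$ of frame $i$ has arrived. Each coordinate of $v(z_{iN})$ is within $D_i$ of the corresponding coordinate of $A_u^{-t}v(z_{iN+t})$, and record $i$ gives its residue modulo $2D_i+1$. This determines $v(z_{iN})$.

Time $iN$ belongs to frame $i-1$, so the same argument determines $v(z_{(i-1)N})$, and so on backward. The discrepancies now give $c_0,\dots,c_{i-1}$. The key and the records then give $s_0,\dots,s_{i-1}$. Put
\[
\hat x_k=A^{k-(i-1)N}\check x_{i-1}.
\]

The lost times and the record lengths are functions of $z$, the $c_j$ and the $\gamma_t$. By Step 4, $T_k$ is independent of $x$. If $i\ge1$, the prediction horizon $k-(i-1)N$ is at most $(T_k+4)N$. If $i\le0$, then $k$ itself obeys this bound. Lemma~\ref{lem:desc} and \eqref{eq:growth} therefore give \eqref{eq:cond}.

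\emph{Step 7: the delay.} The stream $z$ obeys \eqref{eq:dyn} and is independent of the channel. By \eqref{eq:selferase} and successive conditioning, any $r$ given positive times are all lost with probability at most $p^r$.

Consider the event $(U_1,U_2,U_3)=(d_1,d_2,d_3)$. If $d_1\ge1$, it requires the loss of at least $\psi Nd_1$ times specified by one of at most $3^{\ell d_1}$ differences. It also requires the loss of $Nd_3$ specified times in strictly earlier frames. By \eqref{eq:param} and $\psi\le1$, its probability is at most
\[
3^{\ell d_1}p^{\psi Nd_1+Nd_3}\le\beta_1^{-2N(d_1+d_3)} .
\]
The event also requires $W_{j-d_1}\ge d_2$, so \eqref{eq:backlog} gives a second bound. The geometric mean of the two bounds, with weights $1-\kappa$ and $\kappa$, is at most $2\beta^{-2N(d_1+d_2+d_3)}$. At most $(d+1)^2$ triples have sum $d$, which proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
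Mean square reliability implies reliability in probability. Both lower bounds thus follow from Theorem~\ref{thm:lower}(ii).

For (i), take $B=2$ and any $\phi\in(0,1]$. Since $\mu>0$, some $\beta>1$ satisfies \eqref{eq:beta}. By \eqref{eq:cond},
\[
\PP(\|x_k-\hat x_k\|>r)\le\PP(T_k>d)+C'\bar\rho^{\,2Nd}/r^2 .
\]
Choose $d$ large using \eqref{eq:tail}, and then $r$ large. This proves reliability in probability. Letting $\phi\to0$ and $N\to\infty$ gives $R_{\rm p}\le h$.

For (ii), take $B=B_\theta$, so that $\theta B/(B-1)<1$. Take any $\phi\in(\theta B/(B-1),1]$. Then $\rho^2(1-\mu)^{\phi(1-1/B)}<1$, so \eqref{eq:beta} holds for some $\beta>\rho$. With $\rho<\bar\rho<\beta$, the products of the bounds \eqref{eq:tail} and \eqref{eq:cond} are summable over $d$, uniformly in $k$. The scheme is thus mean square reliable. Let $\phi$ decrease to $\theta B/(B-1)$ and $N\to\infty$.
\end{proof}

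\section{A Linear Encoder with Small Leakage}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\tilde x$ be an independent copy of $x$. Let the key $K_{jN}$ be the string $s_j$ of Lemma~\ref{lem:desc} for $\tilde x$, with $\delta=R-h$, and let the other keys be constant. The sensor obtains $\tilde x$ by drawing from its conditional law given $K$. It transmits
\[
z_k=\alpha x_k+\sqrt{1-\alpha^2}\,\tilde x_k,\qquad 0<\alpha<1 .
\]
The pair $(z,x')$, with $x'=\sqrt{1-\alpha^2}\,x-\alpha\tilde x$, is an orthogonal transform of $(x,\tilde x)$. It therefore consists of two independent copies of $x$, and the scheme is disguised. Since $x=\alpha z+\sqrt{1-\alpha^2}\,x'$, the law of $x_k$ given all of $z$ is $\mathcal N(\alpha z_k,(1-\alpha^2)\Sigma_k)$. Hence
\[
I(x_k;\mathcal I_k^e)\le-\tfrac n2\log(1-\alpha^2),\quad E[P^e_{k|k}]\succeq(1-\alpha^2)\Sigma_k .
\]
Choose $\alpha$ so that the first bound is at most $\epsilon$. The trace of the second bound diverges.

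From the key alone, the legitimate estimator forms $\bar x_t=A^{t-jN}\check x_j$ for $jN\le t<(j+1)N$. This estimates $\tilde x_t$ with uniformly bounded mean square error. If $t\le k$ is the last reception time, let
\[
\hat x_k=\alpha^{-1}A^{k-t}\big(z_t-\sqrt{1-\alpha^2}\,\bar x_t\big),
\]
and let $\hat x_k=0$ if nothing has arrived. By \eqref{eq:growth} and the independence of the channel, the mean square error is at most a constant times $\sum_{r\ge0}(1-\mu)^r\bar\rho^{\,2r}$. Under \eqref{eq:stab}, this is finite for $\bar\rho$ close to $\rho$. The last assertion of the theorem follows from Theorem~\ref{thm:lower}(i).
\end{proof}

\end{document}
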